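# Implementation Invariance Makes Attribution Black-Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Many attribution methods work by sending numbers forward and backward through the layers of a network. Sundararajan, Taly and Yan (2017) showed that two such methods, DeepLift and LRP, violate *Implementation Invariance*. They proposed integrated gradients, which needs only calls to the gradient operator. We prove that invariance forces a method to be black-box. An invariant method that sends $k$ numbers per neuron can be simulated by an algorithm that examines the network's function locally at no more than $k$ points. The propagation rules may be nonlinear and adaptive. On ReLU networks we assume no other axiom, and on smooth networks we assume only continuity. The proof rests on a new query-to-communication lifting theorem for protocols with real-valued messages. We apply the result to describe every invariant replacement for DeepLift, to find how many passes Completeness and Sensitivity require, and to show that no propagation rule approximates integrated gradients at a better rate than quadrature.

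## 1. Motivation and Summary of Results

We study what an attribution method can gain by looking inside a network.

A network $N$ is feedforward and fully connected, with a fixed activation function and an affine output. It computes a function $F_N:K\to\mathbb R$ on the cube $K=[0,1]^n$. An input $x$ and a baseline $x'$ in $K$ are fixed, and a method $\Pi$ returns a vector $\Pi(N)$. The method is *implementation invariant* if $\Pi(N)$ depends only on $F_N$. We then write $\Pi(N)=A(F_N)$.

Sundararajan, Taly and Yan (2017) contrasted two designs. One instruments the network with a modified backpropagation rule, as DeepLift (Shrikumar et al., 2017) and LRP (Bach et al., 2015) do. The other treats the network as a black box that returns values and gradients. They gave a pair of equivalent networks on which DeepLift and LRP each return different answers. Such an example rules out particular rules. It leaves open whether a better rule could be invariant and still extract, in a few passes, something that a few black-box calls cannot.

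To address all rules at once, we restrict only how many numbers cross a layer.

**Definition 1.** A hidden layer splits the weights of a network in two. Alice holds the weights up to that layer, and Bob holds the rest. In a *protocol* they send real numbers, one per message. Each message is a tame function (Remark 1) of the speaker's weights and the earlier messages. The next speaker and the final output are tame functions of the messages.

A method has **$k$ passes** if there is a constant $C$ with the following property. For every architecture and every hidden layer, of width $W$, the method's output is computed by a protocol with at most $kW+C$ messages.

Gradients, LRP and guided backpropagation have two passes. DeepLift with its Rescale rule has three. The $m$-step Riemann sum for integrated gradients has $2m$. The definition also allows either party to analyze its half of the network at any computational cost.

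Our results are as follows.

- On smooth networks, a continuous invariant $k$-pass method is a black-box algorithm of cost $k$ (Theorem 1). A function value costs one, and a value with its gradient costs two.
- On any finite class of ReLU networks, an invariant $k$-pass method is simulated exactly by $k$ local queries (Theorem 2). This includes randomized methods that are invariant only in distribution.
- Both theorems also apply without invariance. Two models that the black-box algorithm cannot distinguish have implementations, approximate in the smooth case, that receive *identical* explanations.

So lower bounds for black-box algorithms become lower bounds for all propagation rules. Section 5 gives three applications.

**Remark 1.** Messages must be restricted somehow, since one real number can encode all the weights. Even continuous messages can convey $m$ weights to any precision in $O(\log m)$ adaptive steps (Krieg et al., 2024). We fix an o-minimal expansion of the real field and call a set or function *tame* if it is definable there with real parameters. For example, one may allow all finite formulas built from arithmetic, $\exp$, $\log$, comparisons and quantifiers (Wilkie, 1996). The formula may depend on the architecture and may be arbitrarily long.

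## 2. Black-Box Algorithms

**Smooth networks.** A *measurement* $\ell(F)$ is a finite linear combination of values and partial derivatives of $F$ at points of $K$. Its *rank* is the rank of the bilinear form $(g,h)\mapsto \ell(gh)$. A black-box algorithm makes finitely many measurements, chosen adaptively. It has *cost $k$* if, on every run, every linear combination of its measurements has rank at most $k$.

Ranks add over distinct points. A measurement of order $\rho$ at a single point has rank at least $\rho+1$, as one sees by taking $g$ and $h$ to be powers of a generic affine function vanishing there. A generic combination of the measurements has the highest order used at each point. So if a run of cost $k$ uses orders $\rho_1,\dots,\rho_m$ at $m$ points, then

$$\sum_{i=1}^m(\rho_i+1)\le k. \tag{1}$$

Reading values at $a$ points, and values and gradients at $b$ further points, has cost $a+2b$. This is the number of passes that ordinary backpropagation uses.

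Algorithms of low cost are close to gradient calls in general. If $I\subset C^\infty(K)$ is the ideal of functions vanishing at $k$ points, then $F \bmod I^2$ consists of the values and gradients at those points. Other ideals of codimension $k$ play the role of $k$ points counted with multiplicity.

**Proposition 1.** *An algorithm of cost $k$ can be run by asking only for $F\bmod I_j^2$, for adaptively chosen ideals $I_1\supset I_2\supset\cdots$ of codimension at most $k$. This data*

1. *is a limit of linear combinations of values and gradients at no more than $8^k$ points, whatever the dimension $n$;*
2. *can be computed by exchanging $2kW+O_{n,k}(1)$ numbers across any layer of width $W$.*

The proof is in Appendix D.

**ReLU networks.** An *evaluation* at $p$ returns $F(p)$. A *local query* at $p$ returns the germ of $F$ at $p$, that is, its behavior on an arbitrarily small neighborhood. This is the local oracle of Nemirovski and Yudin (1983). Unless $p$ lies on a kink of $F$, a local query is one call for the value and gradient.

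## 3. Our Result: Passes Are Queries

### 3.1 Smooth Networks

Let the activation be any $C^\infty$ function that is not affine, such as the sigmoid, tanh or softplus. Convergence of functions means uniform convergence of each derivative on $K$.

Call $F,F'\in C^\infty(K)$ *confusable* for $\Pi$ if there are networks $N_t,N'_t$ with
$$F_{N_t}\to F,\qquad F_{N'_t}\to F',\qquad \Pi(N_t)=\Pi(N'_t)\ \text{ for all } t.$$

**Theorem 1.** *For every $k$-pass method $\Pi$ there is a black-box algorithm of cost $k$ such that any two smooth functions giving it the same answers are confusable.*

*In particular, if $\Pi$ is implementation invariant, there is an algorithm of cost $k$ that outputs $A(F)$ for every network function $F$ at which $A$ is continuous.*

The second statement follows because confusable points of continuity have the same value of $A$. The first is proved in Appendix B. The cost cannot be lowered, since $k$ forward passes compute the sum of $F$ over $k$ points.

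### 3.2 ReLU Networks

For ReLU networks the implementations can be made exact, so continuity is not needed. A *randomized* $k$-pass method is a measurable family of $k$-pass methods $\Pi(N,\omega)$, indexed by a random seed $\omega$, with a common constant $C$.

**Theorem 2.** *Let $\mathcal C$ be any finite set of functions computed by ReLU networks. Fix either of two budgets: $k$ local queries, or $(n+1)k$ evaluations.*

*(a) For every deterministic $k$-pass method $\Pi$ there is a deterministic algorithm within the budget with the following property. If $F,F'\in\mathcal C$ give it the same answers, then there are networks with $F_N=F$, $F_{N'}=F'$ and $\Pi(N)=\Pi(N')$.*

*(b) Let $\Pi$ be a randomized $k$-pass method whose output distribution depends only on $F_N$. Then there is a randomized algorithm within the budget that has exactly this output distribution for every $F\in\mathcal C$.*

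The proof is in Appendix C. The algorithm may depend on $\mathcal C$, but the budget does not. For instance, $\mathcal C$ may consist of all networks that fit in a given amount of memory.

**Remark 2.** Automatic differentiation is not exactly invariant on ReLU networks, because the input may land on a kink of the implementation. It is invariant for almost every input. Part (b) covers this weaker axiom too. Draw $(x,x')$ uniformly as part of the seed and append it to the output. The simulation is then correct for almost every $(x,x')$.

## 4. A Lifting Theorem for Real Messages

Both theorems come from one statement about protocols. Let $\Phi:\mathbb R^a\times\mathbb R^b\to\mathbb R^q$ be bilinear. Alice holds $X$, Bob holds $Y$, and both know a number $\varepsilon>0$, on which their messages may depend tamely. Together they hold the hidden vector $\Phi(X,Y)/\varepsilon$. Let $O$ be a nonempty, relatively open subset of $\Phi^{-1}(0)$ on which the derivative of $\Phi$ is onto.

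**Theorem 3.** *For every tame protocol with $c$ messages there is a deterministic algorithm that adaptively queries linear functionals of an unknown $z\in\mathbb R^q$, with two properties.*

*(i) On every run, each $\ell$ in the span of the queries satisfies*
$$\operatorname{rank}(\ell\circ\Phi)\le c+q+q^2 .$$

*(ii) Suppose $z$ and $z'$ give the same answers. Then for all small $\varepsilon$ there are inputs $(X_\varepsilon,Y_\varepsilon)$ and $(X_\varepsilon,Y'_\varepsilon)$ that produce the same messages. As $\varepsilon\to0$, both converge to the same point of $O$, and*
$$\Phi(X_\varepsilon,Y_\varepsilon)/\varepsilon\to z,\qquad \Phi(X_\varepsilon,Y'_\varepsilon)/\varepsilon\to z'.$$

The proof is in Appendix A. The algorithm keeps a manifold of inputs that share the messages sent so far. Taking Alice's input from one point and Bob's from a nearby point preserves these messages. Because $\varepsilon$ is small, it also moves the hidden vector freely within a subspace. The algorithm queries the functionals that such moves cannot change. For each of them the manifold is isotropic for an alternating form, and this bounds the rank by the manifold's codimension.

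To apply the theorem, we build networks in which $\Phi$ consists of inner products of length $w$ taken across one layer. Both the rank and the number of messages grow linearly with $w$, while $q$ stays fixed. Letting $w$ grow removes the term $q+q^2$.

## 5. Applications

We use two more axioms from Sundararajan et al. (2017). *Completeness* says that the attributions sum to $F(x)-F(x')$. *Sensitivity(b)* says that a variable on which $F$ does not depend receives zero. Methods in this section are deterministic.

### 5.1 Replacing DeepLift

DeepLift achieves Completeness in three passes. Any invariant method that does so sees very little of the model.

**Corollary 1.** *Let $x\ne x'$. Suppose a three-pass method on smooth networks is invariant, continuous and complete. Then $A(F)$ is a function of $F(x)$, $F(x')$ and one further item, which is selected using these two values. That item is $\nabla F(x)$, or $\nabla F(x')$, or the value of $F$ at one more point.*

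*Proof.* Let $L$ be the span of the measurements on a run of the algorithm from Theorem 1, and let $\Delta(F)=F(x)-F(x')$. If $\Delta\notin L$, some smooth $f$ is annihilated by $L$ and has $\Delta(f)\neq0$. Then $F$ and $F+f$ are confusable, which contradicts Completeness.

So every run touches both $x$ and $x'$. By (1), it can add only first derivatives at one of them, or a value at a third point. The first measurement that is not a combination of $F(x)$ and $F(x')$ decides which case occurs, and it is chosen from these two values alone. ∎

### 5.2 Completeness with Sensitivity

The next lower bound assumes neither invariance nor linearity.

**Corollary 2.** *Let $x'=(0,\dots,0)$ and $x=(1,\dots,1)$. A method satisfying Completeness and Sensitivity(b) on all ReLU networks needs at least $\log_2 n$ passes. An invariant such method exists with $\lceil\log_2 n\rceil+2$ passes.*

*Proof.* Let $\mathcal C$ consist of the $nT$ ramps
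$$s\mapsto\min\{1,\max\{0,Ts_i-t\}\},\qquad 1\le i\le n,\quad 0\le t<T.$$
On every implementation of such a ramp, the axioms force the output to be the $i$-th unit vector.

At any point, all but at most $2n$ ramps are locally equal to $0$ or to $1$. Answer each local query with the more common of these two germs among the remaining ramps. After $k$ queries, at least $nT/2^k-2n$ ramps remain. If $2^k<n$ and $T$ is large, this exceeds $T$, so two remaining ramps have different $i$. This contradicts Theorem 2(a).

For the upper bound, output zero if $F(x)=F(x')$. Otherwise consider the $n+1$ points obtained by switching the features from $x'$ to $x$ in order. Binary search finds two consecutive points with different values. Give $F(x)-F(x')$ to the feature in which they differ. ∎

### 5.3 Computing Integrated Gradients

For the same $x$ and $x'$, integrated gradients are $\mathrm{IG}_i(F)=\int_0^1\partial_iF(t,\dots,t)\,dt$. Suppose all derivatives of $F$ up to order $r+1$ are bounded by $1$, where $r\ge1$. Standard quadrature with $k$ passes then has error $O_{n,r}(k^{-r})$. For $r=1$ this is the usual Riemann sum.

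**Corollary 3.** *Let $n\geq2$. Every $k$-pass method, invariant or not, has worst-case error $\Omega_{n,r}(k^{-r})$ for $\mathrm{IG}_1$ on the smooth networks in this class.*

*Proof.* Fix a smooth $\beta$ supported inside the open cube, with $\mathrm{IG}_1(\beta)\ne0$ and with derivatives up to order $r+1$ bounded by $1/2$. Run the algorithm of Theorem 1 on $F=0$. It touches at most $k$ points.

Cover the diagonal by $2k$ cubes of side $h=1/(2k)$, and choose $k$ of them whose interiors avoid these points. Let $F'$ equal $h^{r+1}\beta((s-p)/h)$ on each chosen cube, where $p$ is its lowest corner, and zero elsewhere. Then $F'$ is confusable with $0$, and $\mathrm{IG}_1(F')=kh^{r+1}\mathrm{IG}_1(\beta)$. The approximating networks eventually lie in the class, and the method gives the same output on both sequences. ∎

## 6. Other Related Work

Earlier analyses of modified backpropagation treat specific rules. Ancona et al. (2018) express several of them as modified gradients. Sixt et al. (2020) show that many become insensitive to the later layers. Rao et al. (2023) move LRP attributions by changing the implementation. Lundstrom and Razaviyayn (2023) characterize integrated gradients axiomatically, and Bilodeau et al. (2024) prove limits on complete linear methods. These last two works do not consider how a method is computed.

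Barak et al. (2001) asked whether every efficiently decidable property of the function computed by a circuit can be decided with oracle access; see also Impagliazzo et al. (2017). Our theorems answer an analogous question with passes in place of running time. They need no complexity assumption.

Simulating a protocol by queries, message by message, is the idea of Raz and McKenzie (1999). It was extended to randomized protocols by Göös et al. (2017) and to low-discrepancy gadgets by Chattopadhyay et al. (2019). These theorems count bits, and do not apply when a message is a real number. Protocols with real messages go back to Abelson (1980), who proved a lower bound by the rank of a matrix of mixed derivatives. Grigoriev (2008) and Blanc et al. (2026) prove such bounds for particular problems, including a single bilinear form. Our rank estimate is in that tradition. To our knowledge, the simulation of arbitrary real-valued protocols in Theorem 3 is new.

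The shifted grids in Appendix C are a standard form of the covering used by Ostrand (1965). The rank argument in Appendix D is a variant of one by Flanders (1962). The protocol there is a form of Wigner's $2n+1$ rule from perturbation theory.

## 7. Conclusion

We have shown that an implementation invariant propagation method can be replaced by a black-box algorithm whose query cost is the method's number of passes. A rule that extracts more must depend on the implementation.

The result has limits. It concerns exact real arithmetic and methods whose number of passes does not grow with the network. The implementations we construct are large and have large weights, so we say nothing about invariance within one fixed architecture. Our simulations bound queries and not running time. Versions with bounded weights or with efficient simulation remain open.

## References

Abelson, H. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

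Ancona, M., Ceolini, E., Öztireli, C., and Gross, M. Towards better understanding of gradient-based attribution methods for deep neural networks. *ICLR*, 2018.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

Bach, S., et al. On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation. *PLoS ONE* 10, 2015.

Barak, B., et al. On the (im)possibility of obfuscating programs. *CRYPTO*, 2001.

Bilodeau, B., Jaques, N., Koh, P. W., and Kim, B. Impossibility theorems for feature attribution. *PNAS* 121, 2024.

Blanc, M., Dwivedi, P., Hansen, M. R. D., Limaye, N., and Mahajan, M. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

Chattopadhyay, A., Filmus, Y., Koroth, S., Meir, O., and Pitassi, T. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.

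Flanders, H. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *FOCS*, 2017.

Grigoriev, D. Probabilistic communication complexity over the reals. *Comput. Complexity* 17, 2008.

Impagliazzo, R., Kabanets, V., Kolokolova, A., McKenzie, P., and Romani, S. Does looking inside a circuit help? *MFCS*, 2017.

Krieg, D., Novak, E., and Ullrich, M. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

Lundstrom, D. and Razaviyayn, M. Four axiomatic characterizations of the integrated gradients attribution method. arXiv:2306.13753, 2023.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Ostrand, P. Dimension of metric spaces and Hilbert's problem 13. *Bull. AMS* 71, 1965.

Rao, S., Böhle, M., and Schiele, B. Better understanding differences in attribution methods via systematic evaluations. arXiv:2303.11884, 2023.

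Raz, R. and McKenzie, P. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

Shrikumar, A., Greenside, P., and Kundaje, A. Learning important features through propagating activation differences. *ICML*, 2017.

Sixt, L., Granz, M., and Landgraf, T. When explanations lie: Why many modified BP attributions fail. *ICML*, 2020.

Sundararajan, M., Taly, A., and Yan, Q. Axiomatic attribution for deep networks. *ICML*, 2017.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Wilkie, A. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

## A. Proof of Theorem 3

We use the following standard facts (van den Dries, 1998).

- A tame function of one variable has one-sided limits in $[-\infty,\infty]$. Limits and derivatives of tame functions are tame.
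- A tame set is a finite union of $C^2$ cells, which can be chosen so that a given tame function is $C^2$ on each. A tame set with empty interior is nowhere dense and has measure zero.
- The frontier $\overline S\setminus S$ of a nonempty tame set $S$ has smaller dimension than $S$.
- A tame family of nonempty sets has a tame choice function.
- A tame map from a $d$-dimensional set to $\mathbb R^q$ has a fiber of dimension at least $d-q$.

Boxes are open, and limits are taken as $\varepsilon\to0^+$.

**Lemma 1.** *Let $f_\varepsilon(u)$ be a tame function of $(u,\varepsilon)$, where $u$ ranges over a box $U\subset\mathbb R^d$. Let $f$ be its pointwise limit. Every $u$ outside a nowhere dense tame set has a neighborhood on which $f_\varepsilon$ is $C^2$ for small $\varepsilon$, $f$ is continuous, and $f_\varepsilon\to f$ uniformly as maps into $[-\infty,\infty]$. If $f$ is finite, then $f_\varepsilon\to f$ in $C^2$ on some sub-box.*

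*Proof.* The function is $C^2$ in $(u,\varepsilon)$ off a tame set of dimension at most $d$. The frontier of that set has dimension less than $d$. So all $u$ outside a nowhere dense set have a neighborhood $B$ with the function $C^2$ on some $B\times(0,\delta)$.

Identify $[-\infty,\infty]$ with a compact interval semialgebraically. The graph has dimension $d+1$, so its frontier has dimension at most $d$. Hence, outside a further nowhere dense set, the set of cluster values at $(u,0)$ is finite. It is also connected, so it is a single point. The function therefore extends continuously to $\varepsilon=0$ there, which proves the first claim.

Now apply the first claim to the first and second derivatives in $u$. If $f$ is finite, the mean value theorem shows that no first derivative tends to $+\infty$ or to $-\infty$ uniformly on a box. So their limits are finite on a sub-box. The same argument then applies to the second derivatives. ∎

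**Lemma 2.** *Let $m_\varepsilon$ be a tame family of functions on a box $U\subset\mathbb R^d$. There are a box $U'\subset\mathbb R^{d-1}$ and a tame family $\iota_\varepsilon:U'\to U$, converging in $C^2$ to an immersion into $U$, such that $m_\varepsilon\circ\iota_\varepsilon$ is constant for each small $\varepsilon$.*

*Proof.* Pass to a sub-box on which $m_\varepsilon$ is $C^2$. Label $(u,\varepsilon)$ by the index and sign of the first partial derivative of largest absolute value, or by $0$ if the gradient vanishes. By Lemma 1, the label is constant on a closed cube for all small $\varepsilon$. Translate this cube to $[-\rho,\rho]^d$. If the label is $0$, use a coordinate hyperplane.

Otherwise we may assume $\partial_dm_\varepsilon>0$ and $\partial_dm_\varepsilon\ge|\partial_jm_\varepsilon|$ for all $j$. Let $t\in(-\rho/d,\rho/d)^{d-1}$. Then $m_\varepsilon$ increases along the segment from $0$ to $(t,\rho)$ and decreases along the segment from $0$ to $(t,-\rho)$. So there is a unique $h_\varepsilon(t)\in(-\rho,\rho)$ with $m_\varepsilon(t,h_\varepsilon(t))=m_\varepsilon(0)$. The family $h_\varepsilon$ is tame and bounded. Apply Lemma 1 and put $\iota_\varepsilon(t)=(t,h_\varepsilon(t))$. ∎

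Let $\psi=(X,Y):U\to O$ be a tame $C^2$ immersion of a box in $\mathbb R^d$. Its *reach* at $u$ is the subspace
$$\{\Phi(X(u),DY(u)v):v\in\mathbb R^d\}=\{\Phi(DX(u)v,Y(u)):v\in\mathbb R^d\}.$$
The two sets agree because $\Phi\circ\psi=0$. Restricting $\psi$ to an immersed box can only shrink the reach. For a space $L$ of functionals, $L^\perp$ denotes their common kernel.

**Lemma 3.** *Suppose the reach of $\psi$ lies in $L^\perp$ everywhere, and $d>q(q-\dim L)$. Then there are a space $L'\supseteq L$ and a tame $C^2$ immersion $\iota$ of a box into $U$ such that the reach of $\psi\circ\iota$ equals $L'^\perp$ everywhere. The box has dimension $d-q(\dim L'-\dim L)$.*

*Proof.* If the reach equals $L^\perp$ at one point, it does so nearby, and we pass to a sub-box. Otherwise choose, tamely in $u$, a functional $\ell(u)\notin L$ that annihilates the reach at $u$. Some fiber of $u\mapsto\ell(u)$ contains an immersed box of dimension $d-q$. Restrict to it, add the constant value of $\ell$ to $L$, and repeat. ∎

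**The invariant.** By the implicit function theorem there is a semialgebraic smooth chart $\chi(u,\zeta)$ of $\mathbb R^{a+b}$, with $u$ in a box of dimension $a+b-q$ and $\zeta$ near $0$, such that
$$\Phi(\chi(u,\zeta))=\zeta,\qquad\chi(u,0)\in O.$$
If $a+b\le c+q+q^2$, query all of $z$ and use the inputs $\chi(u,\varepsilon z)$. Assume from now on that $a+b>c+q+q^2$. Then all boxes below have positive dimension.

At stage $j=0,\dots,c$, let $L$ be the span of the queries so far. The algorithm holds a vector $z_*$ that agrees with all answers. It also holds a tame family $\psi_\varepsilon=(X_\varepsilon,Y_\varepsilon)$ on a box $U$, such that:

- **(P1)** $\psi_\varepsilon$ converges in $C^2$ to an immersion $\psi=(X,Y)$ into $O$ whose reach is $L^\perp$ everywhere.
- **(P2)** $\Phi(\psi_\varepsilon)/\varepsilon\to z_*$ uniformly.
- **(P3)** For each small $\varepsilon$, the first $j$ messages on input $\psi_\varepsilon(u)$ do not depend on $u$.

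All choices are made using only the answers received.

If $u_\varepsilon\to u\in U$, then bilinearity, (P1) and (P2) give
$$\frac1\varepsilon\,\Phi\big(X_\varepsilon(u_\varepsilon),\,Y_\varepsilon(u_\varepsilon+\varepsilon v)\big)\;\longrightarrow\; z_*+\Phi\big(X(u),DY(u)v\big). \tag{2}$$
The mixed input in (2) produces the same first $j$ messages as those in (P3). This follows by induction on the messages, since each depends only on the earlier ones and on one party's input.

**Stage 0.** Apply Lemma 3 to $\chi(\cdot,0)$ with $L=0$, obtaining $\iota$ and $L'$. Query a basis of $L'$ and choose $z_*$ consistent with the answers. Put $\psi_\varepsilon(t)=\chi(\iota(t),\varepsilon z_*)$ and shrink the box.

**From stage $j$ to stage $j+1$.** By (P3) and tameness, the next speaker is the same for all small $\varepsilon$. Suppose it is Alice; the other case is symmetric.

Apply Lemma 2 to her message, as a function of $u$ and $\varepsilon$. Then apply Lemma 3 to the restriction of $\psi$ to the limiting immersion. Composing the two gives maps $\iota_\varepsilon\to\iota$ from a box $U'$ into $U$, and a space $L'\supseteq L$. Alice's message is constant along $\iota_\varepsilon$, and $\psi\circ\iota$ has reach $L'^\perp$.

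Query a basis of $L'$ over $L$, and choose $z_*'$ consistent with all answers. Then $z_*'-z_*\in L^\perp$. By (P1) for the old family, for each $t\in U'$ the equation
$$\Phi\big(X(\iota t),DY(\iota t)v\big)=z_*'-z_*$$
has a solution. The solution $v(t)$ of least norm is tame, and it is continuous because the system has constant rank. On a smaller box define
$$\psi'_\varepsilon(t)=\big(X_\varepsilon(\iota_\varepsilon t),\;Y_\varepsilon(\iota_\varepsilon t+\varepsilon v(t))\big).$$

This family converges pointwise to $\psi\circ\iota$, and $\Phi(\psi'_\varepsilon)/\varepsilon\to z'_*$ by (2). Lemma 1 gives (P1) and (P2) on a sub-box. The first $j$ messages are unchanged. Message $j+1$ is constant, because Alice's input is $X_\varepsilon(\iota_\varepsilon t)$. This gives (P3).

**Property (i).** Each message costs one dimension. The space $L$ grows at most $q$ times, at a cost of $q$ dimensions each. So the final box has dimension
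$$d\ge a+b-q-q^2-c.$$
Let $\ell\in L$, and let $M$ be the matrix of $\ell\circ\Phi$. By (P1), $X^{\mathsf T}M\,\partial_iY=0$ on $U$ for every $i$. Differentiating and using the symmetry of second derivatives gives
$$\partial_jX^{\mathsf T}M\,\partial_iY=\partial_iX^{\mathsf T}M\,\partial_jY .$$
So the tangent space of $\psi$ is isotropic for the alternating form
$$((\xi,\eta),(\xi',\eta'))\mapsto\xi^{\mathsf T}M\eta'-\xi'^{\mathsf T}M\eta.$$
This form has rank $2\operatorname{rank}M$, so an isotropic subspace has codimension at least $\operatorname{rank}M$. Hence $\operatorname{rank}M\le c+q+q^2$.

**Property (ii).** If $z$ and $z'$ give the same answers, both lie in $z_*+L^\perp$ at the end. Fix $u\in U$. By (P1), we can choose $v$ and $v'$ for which the limit in (2) is $z$ and $z'$ respectively. The two mixed inputs produce the same $c$ messages and converge to $\psi(u)$. ∎

## B. Proof of Theorem 1

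Let $\mathcal P$ be the ring of polynomials in $n$ variables, and $\mathcal P_D$ the subspace of degree at most $D$. Confusability is a closed relation, by a diagonal argument in the metrizable space $C^\infty(K)$.

**Step 1: Polynomials of bounded degree.** Let $\sigma$ be the activation. Choose $b_1,b_2$ with $\sigma'(b_1)\ne0$ and $\sigma''(b_2)\neq0$. Then
$$\frac{\sigma(b_1+\delta t)-\sigma(b_1)}{\delta\,\sigma'(b_1)}=t+O(\delta),\qquad \frac{\sigma(b_2+\delta t)+\sigma(b_2-\delta t)-2\sigma(b_2)}{\delta^2\sigma''(b_2)}=t^2+O(\delta).$$
Both estimates hold for every derivative, on compact sets. So a network imitates any fixed circuit of linear combinations and products with error $O(\delta)$. It uses one neuron for each number that is copied.

Fix $D$. For $X,Y\in(\mathcal P_D)^w$ put
$$\Phi(X,Y)=\sum_{j=1}^wX_jY_j\in\mathcal P_{2D}.$$
Consider the circuit that first maps $s$ to $(s,X_1(s),\dots,X_w(s))$ and then computes $\varepsilon^{-1}\sum_jX_j(s)Y_j(s)$. Imitate it with $\delta=\varepsilon^2$. The resulting network has a layer of width $n+w$. Alice's weights are rational in $(X,\varepsilon)$, and Bob's are rational in $(Y,\varepsilon)$. For bounded $X$ and $Y$, it computes $\Phi(X,Y)/\varepsilon+O(\varepsilon)$.

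Take $w\ge\dim\mathcal P_D$. The derivative of $\Phi$ is onto at a point where the $X_j$ span $\mathcal P_D$ and $Y=0$. For a functional $\ell$ on $\mathcal P_{2D}$, let $r_D(\ell)$ be the rank of $(g,h)\mapsto\ell(gh)$ on $\mathcal P_D$. Then $\operatorname{rank}(\ell\circ\Phi)=w\,r_D(\ell)$.

Apply Theorem 3 with $c=k(n+w)+C$ and $q=\dim\mathcal P_{2D}$. For large $w$ we have $c+q+q^2<(k+1)w$. We obtain an algorithm $B_D$ on $\mathcal P_{2D}$ such that $r_D\le k$ on the span of its queries, and polynomials with the same answers are confusable.

**Step 2: The number of queries is bounded.** Let $D\ge k(n+1)$, and let $L$ be the span of the queries on a run of $B_D$. For nonzero $\ell\in L$, let $s^\alpha$ be the lexicographically first monomial with $\ell(s^\alpha)\ne0$. By Gaussian elimination, exactly $\dim L$ exponents $\alpha$ occur.

Consider the exponents $\beta\le\alpha$ (entrywise) with $|\beta|\le D$ and $|\alpha-\beta|\le D$. The matrix $\ell(s^\beta s^{\alpha-\beta'})$ indexed by them is triangular with nonzero diagonal. So there are at most $k$ of them.

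Append the entries $2D-|\alpha|$ to $\alpha$ and $D-|\beta|$ to $\beta$. The conditions become $\beta\le\alpha$ and $|\beta|=D$, with $|\alpha|=2D$. Let $m$ be the largest entry of $\alpha$. The corresponding entry of $\beta$ takes $\min(m,2D-m)+1$ values. Since $m\ge2D/(n+1)\ge k$, we must have $2D-m<k$. At most $M=(n+1)k^n$ exponents satisfy this.

After deleting redundant queries and padding with zero queries, $B_D$ makes exactly $M$ queries. The number $M$ does not depend on $D$.

**Step 3: All polynomials.** Fix a nonprincipal ultrafilter on the values of $D$. In this step, a *limit* of polynomials is a limit along this ultrafilter of a sequence of bounded degree.

We define an algorithm for an unknown $F\in\mathcal P$. After $j$ rounds it holds polynomials $p_D$ with limit $p$. Let $Z_j^D$ be the common kernel of the first $j$ queries of $B_D$ on $p_D$. Let $Z_j$ be the space of limits of sequences $f_D\in Z_j^D$. We maintain $F-p\in Z_j$, starting from $p_D=0$ and $Z_0=\mathcal P$.

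The next query of $B_D$ on $p_D$ defines $Z^D_{j+1}$, and hence $Z_{j+1}\subseteq Z_j$. Ask for $F\bmod Z_{j+1}$, and choose $p'$ with $F-p'\in Z_{j+1}$. Then $p'-p\in Z_j$ is the limit of some $f_D\in Z_j^D$. Replace $p_D$ by $p_D+f_D$. This preserves the first $j$ answers in $B_D$, and so preserves its first $j+1$ queries.

If $F$ and $F'$ give the same answers in all $M$ rounds, they are limits of $p_D+f_D$ and $p_D+f_D'$ with $f_D,f'_D\in Z_M^D$. These pairs are confusable, so $F$ and $F'$ are confusable.

For each $e$, the space $Z_M$ contains the limit of $Z_M^D\cap\mathcal P_{2e}$ in the Grassmannian. Hence $Z_M$ has codimension at most $M$, and the algorithm makes finitely many linear queries. Moreover, any $\ell$ annihilating $Z_M$ is, on $\mathcal P_{2e}$, a limit of combinations of queries of $B_D$. So $r_e(\ell)\le k$ for every $e$. Thus every combination of our queries has rank at most $k$ on $\mathcal P$.

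**Step 4: All smooth functions.** If a functional $\ell$ on $\mathcal P$ has finite rank, the kernel of its bilinear form is an ideal of finite codimension on which $\ell$ vanishes. So finitely many such functionals all vanish on one ideal $I$ of finite codimension.

By the Chinese remainder theorem, $I=I_{\rm in}\cap I_{\rm out}$, where all complex zeros of $I_{\rm in}$ lie in $K$ and none of those of $I_{\rm out}$ do. Correspondingly $\ell=\ell_{\rm in}+\ell_{\rm out}$, and this splitting does not depend on $I$. The part $\ell_{\rm in}$ is a measurement and depends linearly on $\ell$. It has the form $f\mapsto\ell(\pi f)$, where $\pi$ is an idempotent modulo $I$. So its rank is at most that of $\ell$.

Given a smooth $F$, run the algorithm of Step 3 and answer each query $\ell$ by $\ell_{\rm in}(F)$. We claim that, at each stage, these are the true answers for a sequence of polynomials converging to $F$.

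Let $\theta$ be the sum of the squares of a set of generators of $I_{\rm out}$. It is positive on $K$. By Weierstrass approximation and Hermite interpolation, there are polynomials $g_t\to F/\theta$ whose derivatives agree with those of $F/\theta$, to any prescribed order, at the zeros of $I_{\rm in}$. Then $\theta g_t\to F$, and $\ell(\theta g_t)=\ell_{\rm in}(F)$ for each query so far. This proves the claim.

So the run is a legitimate run of the algorithm of Step 3, and it has cost $k$. Two smooth functions with the same answers are limits of confusable polynomials, so they are confusable. ∎

## C. Proof of Theorem 2

We write *PL* for continuous and piecewise linear with finitely many pieces. ReLU networks compute exactly the PL functions (Arora et al., 2018).

An *encoding with $J$ colors* consists of the following data.

- Nonnegative PL functions $\varphi_1,\dots,\varphi_q$ on $K$, each assigned one of $J$ colors. Two functions of the same color are never positive at the same point.
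- A set $\mathcal Z\subseteq\{0,\dots,R\}^q$ and PL functions $F_z$ for $z\in\mathcal Z$. We require $F_z(s)=F_{z'}(s)$ whenever $z_i=z'_i$ for all $i$ with $\varphi_i(s)>0$.

**Lemma 4.** *For any encoding, parts (a) and (b) of Theorem 2 hold for the functions $F_z$, with algorithms that read at most $kJ$ coordinates of $z$.*

*Proof.* We first build the networks. The rule
$$H\big(s,(\varphi_i(s)z_i)_{i}\big)=F_z(s)$$
defines a PL function on a finite union of compact polyhedra. It is well defined by the second requirement. Extend it to a PL function on $\mathbb R^{n+q}$, by triangulating a large cube compatibly and assigning zero to the new vertices. Also put
$$\rho(t,\varphi)=\sum_{r=1}^R\min\big\{\varphi,\ 2\max\{0,\,t-(r-\tfrac34)\varphi\}\big\}.$$
Then $\rho(t,0)=0$, and $\rho(t,\varphi)=m\varphi$ whenever $m\in\{0,\dots,R\}$ and $|t-m\varphi|\le\varphi/4$.

Let $X,Y\in(\mathbb R^w)^q$, where $X$ has positive entries, and let $\Phi_i(X,Y)=\langle X_i,Y_i\rangle$. The derivative of $\Phi$ is onto at every such point. Alice's half of the network outputs $s$ and, for each color $\gamma$, the vector
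$$y_\gamma=\sum_{i\text{ of color }\gamma}\varphi_i(s)X_i.$$
These are $n+Jw$ nonnegative numbers, so they form a ReLU layer. Writing $\gamma(i)$ for the color of $i$, Bob's half outputs
$$H\Big(s,\big(\rho(\langle Y_i,y_{\gamma(i)}\rangle/\varepsilon,\ \varphi_i(s))\big)_i\Big).$$
If $\varphi_i(s)>0$, then $y_{\gamma(i)}=\varphi_i(s)X_i$. So the network computes $F_z$ *exactly* whenever $\|\Phi(X,Y)/\varepsilon-z\|_\infty\le1/4$.

Here $\operatorname{rank}(\ell\circ\Phi)$ is $w$ times the number of nonzero coefficients of $\ell$. A generic combination of the queries involves every coordinate that any of them involves. Apply Theorem 3 with $c=k(n+Jw)+C$, taking $w$ so large that $c+q+q^2<(kJ+1)w$. Its algorithm can then be run by reading at most $kJ$ coordinates. Property (ii), at a small $\varepsilon$, gives part (a).

For part (b), let $\chi$ be the chart from Appendix A. For $\nu\in(-\frac14,\frac14)^q$, let $N_\varepsilon(z,u,\nu)$ be the network with parameters $\chi(u,\varepsilon(z+\nu))$. It computes $F_z$. Put
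$$o(z;u,\nu,\omega)=\lim_{\varepsilon\to0}\Pi\big(N_\varepsilon(z,u,\nu),\omega\big).$$
Draw $u$ and $\nu$ uniformly, independently of the seed $\omega$. For every small $\varepsilon$, the expression inside the limit has the method's output distribution for $F_z$. So $o(z;u,\nu,\omega)$ has that distribution too.

Fix $\omega$. By Lemma 1, almost every $(u,\nu)$ has a neighborhood on which, for all $z\in\mathcal Z$, the convergence is uniform and the limit is continuous. Fix such a pair. Choose a neighborhood $U_1$ of $u$ so small that any two values $o(z;u,\nu,\omega)$ that differ still differ when $u$ is replaced by a point of $U_1$.

Apply Theorem 3 with $O=\chi(U_1\times\{0\})$ to the unknown vector $z+\nu$. Suppose $z$ and $z'$ give the same answers. Property (ii) and uniform convergence show that $o(z;u_1,\nu,\omega)=o(z';u_1,\nu,\omega)$ for some $u_1\in U_1$. So the two values also agree at $u$.

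Thus, almost surely, the map $z\mapsto o(z;u,\nu,\omega)$ is computed by a decision tree of depth $kJ$. There are finitely many such trees on $\mathcal Z$. The algorithm draws $(u,\nu,\omega)$, runs the first tree that works, and outputs $o$. ∎

**Evaluations.** Triangulate $K$ so that every $F\in\mathcal C$ is affine on each simplex, and take the barycentric subdivision. Color each vertex by the dimension of the face whose barycenter it is. Let $\varphi_i$ be the hat function of vertex $i$. Let $z_i$ be the index of the value of $F$ at that vertex, in a finite list of the possible values. This is an encoding with $n+1$ colors, and reading a coordinate takes one evaluation. Lemma 4 gives the budget $(n+1)k$.

**Local queries.** Each point $p$ has a neighborhood on which any two members of $\mathcal C$ with the same germ at $p$ agree. By Lebesgue's number lemma, there is a $\delta>0$ such that $F\in\mathcal C$ can be determined on any given $\ell_\infty$-ball of radius $\delta$ by one local query.

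Take $J>n(k+1)$. For $\gamma=0,\dots,J-1$, give color $\gamma$ to the open cubes that meet $K$ in the grid
$$\delta\mathbb Z^n+(\gamma\delta/J)(1,\dots,1).$$
Let $\varphi_i$ be the $\ell_\infty$-distance to the complement of cube $i$. Each coordinate of a point puts it on a wall of at most one grid. So every point of $K$ lies in cubes of at least $J-n$ colors.

Call a set $S$ of $J-n$ cubes a *stack* if their intersection $K_S$ with $K$ is nonempty. For each stack, number the restrictions of members of $\mathcal C$ to $K_S$ by residues modulo $|\mathcal C|$. Split the number of $F|_{K_S}$ into additive shares, one for each cube in $S$. Let the integer $z_i$ encode the list of all shares given to cube $i$.

Let $\mathcal Z$ contain the vectors obtained from all $F\in\mathcal C$ and all splittings, and let $F_z=F$. This is an encoding, because every point lies in some $K_S$.

Run the algorithm of Lemma 4, generating shares as they are read. A share that is not the last one read in its stack is set to zero in part (a), and is drawn uniformly in part (b). In part (a), the coordinates read extend to a valid splitting for every $F$ consistent with the answers. In part (b), they are distributed as in a uniformly random splitting of $F$ that is independent of the algorithm's coins. In both cases we need to know $F$ on $K_S$ only when the last share of $S$ is read.

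When that happens, check whether $S$ shares a cube with a previously *charged* stack. If it does not, charge $S$, choose $p\in K_S$, and use one local query to learn $F$ within distance $\delta$ of $p$. If it does, then $K_S$ lies within distance $\delta$ of that stack's chosen point, so no query is needed.

The charged stacks are disjoint sets of $J-n$ coordinates, all of which have been read. So their number is at most
$$\frac{kJ}{J-n}<k+1. \qquad ∎$$

## D. Proof of Proposition 1

Start with $I_0=C^\infty(K)$. A measurement that vanishes on the square of the current ideal $I_{j-1}$ can be answered from $F\bmod I_{j-1}^2$. If a measurement does not vanish there, call it $\ell_j$ and put
$$I_j=\{g\in I_{j-1}:\ \ell_j(gI_{j-1})=0\}.$$
This is an ideal, and $\ell_j$ vanishes on $I_j^2$. Ask for $F\bmod I_j^2$.

To bound the codimension, let $W_j$ be a complement of $I_j$ in $I_{j-1}$. The form of $\ell_j$ is nondegenerate on $W_j$. The functional $\ell_h$ vanishes on $W_iW_i$ if $h<i$, and on $W_iW_j$ if $h\le i<j$.

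Put $t_h=T^{2^{-h}}$. Consider the form of $\sum_ht_h\ell_h$ on $\bigoplus_iW_i$, after scaling each $W_i$ by $t_i^{-1/2}$. As $T\to\infty$, its $i$-th diagonal block tends to the form of $\ell_i$. For $i<j$, its $(i,j)$ block is
$$O\big(t_{i+1}/\sqrt{t_it_j}\big)=O\big(t_j^{-1/2}\big)\to0.$$
So the form is nondegenerate for large $T$, and the codimension of the last ideal is at most $k$.

**Part 1.** Let $p$ be a zero of the last ideal $I$, with local codimension $\kappa$ and maximal ideal $\mathfrak m$. Locally $I\supseteq\mathfrak m^\kappa$. Also $I$ contains $n-e$ functions $y_i$ with independent differentials, for some $e<\kappa$. Complete them to local coordinates $(t,y)$ with $t\in\mathbb R^e$. Then
$$F\equiv F(t,0)+\sum_iy_i\,\partial_{y_i}F(t,0)\pmod{I^2}.$$
Only Taylor coefficients in $t$ of order less than $2\kappa$ matter. These are limits of finite differences of values and gradients at
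$$\binom{2\kappa-1+e}{e}\le8^\kappa$$
points near $p$. If $p$ is on the boundary, these points may lie just outside $K$, where the network is still defined. The local codimensions sum to at most $k$, so at most $8^k$ points are used in total.

**Part 2.** Write $F=H\circ G$, where Alice holds $G$ and Bob holds $H$. Alice sends the $W$ components of $G$ modulo $I$. This determines an agreed representative $\tilde G\equiv G$. Bob sends $\nabla H(\tilde G)\bmod I$, with agreed representative $\Gamma$, and also $H(\tilde G)\bmod I^2$. By Taylor's formula,
$$F\equiv H(\tilde G)+\langle\Gamma,\,G-\tilde G\rangle\pmod{I^2},$$
and Alice can compute the last term.

The two vectors sent are $G\bmod I$ and $(\nabla H\circ G)\bmod I$. When the ideal shrinks, only their new coordinates need to be sent. They therefore cost at most $2kW$ numbers in total. All other messages are classes modulo some $I_j^2$, whose size is bounded in terms of $n$ and $k$. ∎
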